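# Fitting Low-Rank Tensors with Nearly Optimal Dependence on Order and Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much of a bounded order-$K$ tensor must be examined to estimate the residual error of its best Tucker decomposition. Hayashi and Yoshida proposed to solve the problem on a random $s\times\cdots\times s$ subtensor, and proved a guarantee for $s$ doubly exponential in $K$. We show that $s=O(\epsilon^{-2}\log^2(1/\epsilon)\sum_kR_k)$ suffices for Tucker rank $(R_1,\ldots,R_K)$ and additive error $\epsilon$. For equal ranks $R\ge2$, this is optimal for their algorithm up to the factor $\log^2(1/\epsilon)$. We then show that most of the subtensor need not be read. For large $K$ and small $\epsilon\ge2^{-K}$, the number of entries that is necessary and sufficient, over all adaptive algorithms, is $R^{\Theta(\sqrt{K\log(1/\epsilon)})}$.

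## 1 Introduction

Tucker decomposition compresses an order-$K$ tensor into a small core and one factor matrix per mode. The size of the core, called the *Tucker rank*, has to be chosen in advance. To compare candidate ranks, it is enough to know the residual error of each, and we would like to learn it without decomposing the whole tensor.

Hayashi and Yoshida [9] showed that Algorithm 1 does this in time independent of the size of the input. Their Theorem 3.4 takes

$$s=2^{\Theta(1/\epsilon^{2K-2})}+\Theta\left(\log\tfrac1\delta\log\log\tfrac1\delta\right)$$

and guarantees error $O(\epsilon L^2(1+2M\prod_kR_k))$ with probability $1-\delta$. Here, $L$ bounds the entries of the input, and $M$ bounds the entries of the optimal cores of the input and the sample.

---

**Algorithm 1** (Hayashi and Yoshida [9])

**Input:** Entry access to $X\in\mathbb R^{N_1\times\cdots\times N_K}$, ranks $R_1,\ldots,R_K$, and a sample size $s$.

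1. For each $k\in[K]$, draw a sequence $S_k$ of $s$ independent uniform elements of $[N_k]$.
2. Output the residual error of the subtensor $X|_S$ indexed by $S_1\times\cdots\times S_K$.

---

This guarantee says little about tensors of high order. The sample size is doubly exponential in $K$, the error contains the product of the ranks, and $M$ can grow with the input. Moreover, whatever the right value of $s$ is, the algorithm reads $s^K$ entries.

### 1.1 Our Contributions

We want to estimate the normalized residual error

$$\ell(X):=\min_{T\in\mathcal T}\frac{\|X-T\|_F^2}{\prod_kN_k},$$

where $\mathcal T$ is the set of tensors of Tucker rank at most $(R_1,\ldots,R_K)$. Let $\rho=\sum_kR_k$ and $R=\max_kR_k$. All constants hidden in our asymptotic notation are absolute.

First, we find the sample size of Algorithm 1 up to a factor depending only on $\epsilon$. It attains error $\epsilon L^2$ with probability $1-\delta$ for

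$$s=O\left(\frac{\rho\,\min\{K,\log^2(2/\epsilon)\}+K\log(2/\delta)}{\epsilon^2}\right)$$

(Theorem 3.4). Neither $M$ nor $\prod_kR_k$ appears. For equal ranks $R\ge2$, it needs $s=\Omega(\rho/\epsilon^2)$ (Theorem 3.5).

Second, we remove the exponential dependence on $K$ from the number of entries read. Let $\Lambda=\min\{K,\sqrt{K\log(1/\epsilon)}\}$. We give a non-adaptive algorithm that reads $(KR/\epsilon)^{O(1)}R^{O(\Lambda)}$ entries (Theorem 4.2), and we prove that every algorithm needs $R^{\Omega(\Lambda)}$ (Theorem 4.3).

The main difficulty in the first result is that the fitted tensor adapts to the samples of all modes at once. Adding up the errors of the modes gives only $\sqrt{K\rho/s}$. To make them add in squares, we map each sampled mode back to the original space by a contraction, and we smooth the objective by a penalty built along the way. Both operations discard energy in proportion to the noise they must control, and the total energy is at most $L^2$. The second result comes from viewing a Tucker projection as the AND of $K$ commuting projections.

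## 2 Preliminaries

**Tensors** Every index set carries the uniform probability measure. Thus $\langle X,Y\rangle$ is the *average* of the entrywise products, and $\|X\|^2=\langle X,X\rangle$. Adjoints refer to these inner products. We write $\|X\|_{\max}$ for the largest absolute value of an entry, and $\mathcal G[X]=\langle X,\mathcal GX\rangle$ for a self-adjoint operator $\mathcal G$. An operator on some of the modes acts as the identity on the others.

Let $\mathcal P$ be the set of operators $P_1\otimes\cdots\otimes P_K$, where $P_k$ is an orthogonal projection of rank at most $R_k$. Then $\ell(X)=\|X\|^2-\Phi(X)$, where

$$\Phi(X):=\max_{T\in\mathcal T}\left(2\langle X,T\rangle-\|T\|^2\right)=\max_{P\in\mathcal P}\|PX\|^2 .$$

By the usual volume bound, for $\alpha\le1/2$, the set $\mathcal P$ has an $\alpha$-net in operator norm of size $\exp(O(\sum_kN_kR_k\log(K/\alpha)))$.

**Unfoldings** When a mode $k$ is fixed, $Y_x$ denotes the slice of $Y$ at $x\in[N_k]$. We identify $Y$ with its unfolding, the operator $v\mapsto(\langle Y_x,v\rangle)_x$. Operators on mode $k$ then multiply from the left, and operators on the other modes from the right. We have $Y^*Y=\mathbf E_xY_xY_x^*$, and $\|Y\|$ is the Hilbert–Schmidt norm, which we also denote by $\|\cdot\|$ for other operators.

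Let $\|Y\|_{[k]}^2$ be the sum of the $R_k$ largest eigenvalues of $Y^*Y$. The norm $\|\cdot\|_{[k]}$ does not increase under multiplication by contractions. It satisfies $\langle Y,T\rangle\le\|Y\|_{[k]}\|T\|$ if the unfolding of $T$ has rank at most $R_k$, and $\|YM\|\le\|Y\|_{[k]}$ if $0\preceq M\preceq I$ and $\operatorname{tr}M\le R_k$.

An orthogonal projection $\Pi$ on the modes other than $k$ is *admissible* if its rank is at most $R_k$ and its range lies in some $\bigotimes_{i\ne k}V_i$ with $\dim V_i\le R_i$. In that case, $Y\Pi\in\mathcal T$ for every $Y$. For $T\in\mathcal T$, the projection $\Pi_T$ onto the span of its slices is admissible. Hence

$$\Phi(Y)=\max_{\Pi\text{ admissible}}\operatorname{tr}(Y^*Y\Pi).\tag{1}$$

**Product contractions** A *product contraction* is an operator $F=F^{(1)}\otimes\cdots\otimes F^{(K)}$ whose factors have operator norm at most one. We define the part of a tensor $Z$ that it discards at mode $k$, and its total loss, by

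$$\partial_kZ=\left(F^{(1)}\otimes\cdots\otimes F^{(k-1)}\otimes(I-F^{(k)*}F^{(k)})^{1/2}\right)Z,\qquad\kappa(F,Z)=\sum_k\|\partial_kZ\|_{[k]}^2 .$$

**Smoothed fitting** Let $h(U)$ be the infimum of $\mathbf E_{T\sim\pi}\|T\|^2$ over finitely supported distributions $\pi$ on $\mathcal T$ with mean $U$. This function is finite and convex, and $h(U)\ge\|U\|^2$. For $\mathcal G\succeq0$, define

$$\Phi_{\mathcal G}(Y)=\max_U\left(2\langle Y,U\rangle-h(U)-\mathcal G[U]\right).$$

Then $\Phi_0=\Phi$, and $\Phi_{\mathcal G}$ is non-increasing in $\mathcal G$.

## 3 Correctness of Algorithm 1

In this section, we prove our bound on the sample size. The lemmas are proved in the appendices. The first records what follows from treating each mode separately.

**Lemma 3.1.** *Suppose $\|X\|_{\max}\le1$. Sampling one mode does not decrease $\Phi$ in expectation, and*

$$0\le\ell(X)-\mathbf E\,\ell(X|_S)=\mathbf E\,\Phi(X|_S)-\Phi(X)\le\sqrt{K\rho/s}.$$

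*Moreover, $\ell(X|_S)$ deviates from its mean by $t$ or more in a given direction with probability at most $e^{-2st^2/K}$.*

The next lemma says that a contraction with small loss nearly preserves both the optimal value and the norm of the optimal solution.

**Lemma 3.2.** *Let $F$ be a product contraction, and let $T\in\mathcal T$ attain $\Phi(Z)$. Then*

$$\Phi(Z)\le\Phi(FZ)+\kappa(F,Z)\qquad\text{and}\qquad\|T\|^2-\|FT\|^2\le4\kappa(F,Z).$$

Our sampling lemma takes the place of the cut-norm lemma of [9]. A product contraction plays the role of their measure-preserving bijection.

**Lemma 3.3.** *Suppose $\|X\|_{\max}\le1$ and $\eta:=\sqrt{\rho/s}\le1/4$. Let $J=\lfloor\log_2(1/\eta)\rfloor$ and $w_j=2^{j-J}$. There are product contractions $B,F_0,\ldots,F_{J-1}$, depending on $S$, such that*

$$Y=B(X|_S)\qquad\text{and}\qquad\mathcal G=w_0I+\sum_{j<J}w_j(I-F_j^*F_j)$$

*satisfy the following:*

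1. $\mathbf E\,\kappa(B,X|_S)=O(\eta)$;
2. $\mathbf E\,\kappa(F_j,Y)=O(2^{-j})$ *for $0\le j<J$;*
3. $\mathbf E\,\Phi_{\mathcal G}(Y)\le\Phi(X)+O(J\eta)$.

These lemmas give the main theorem.

**Theorem 3.4.** *There is an absolute constant $c_0$ with the following property. Let $X\in\mathbb R^{N_1\times\cdots\times N_K}$, $L=\|X\|_{\max}$, and $\epsilon,\delta\in(0,1)$. If*

$$s\ge\frac{c_0}{\epsilon^2}\left(\rho\,\min\left\{K,\log^2\frac2\epsilon\right\}+K\log\frac2\delta\right),$$

*then $|\ell(X|_S)-\ell(X)|\le\epsilon L^2$ with probability at least $1-\delta$.*

*Proof.* By scaling, assume $L=1$. For large $c_0$ we have $\eta\le1/4$, so Lemma 3.3 applies. Let $T$ attain $\Phi(Y)$. It is a projection of $Y$, so $\|T\|\le\|Y\|\le1$. Lemma 3.2, applied to each $F_j$, gives

$$\mathcal G[T]\le w_0+4\sum_{j<J}w_j\,\kappa(F_j,Y).$$

Since $w_j2^{-j}=2^{-J}\le2\eta$, we obtain $\mathbf E\,\mathcal G[T]=O(J\eta)$. Applying Lemma 3.2 to $B$, and then taking $U=T$ in the definition of $\Phi_{\mathcal G}$, we have

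$$\Phi(X|_S)\le\Phi(Y)+\kappa(B,X|_S)\le\Phi_{\mathcal G}(Y)+\mathcal G[T]+\kappa(B,X|_S).$$

We take expectations and combine the result with Lemma 3.1:

$$0\le\ell(X)-\mathbf E\,\ell(X|_S)=O\left(\eta\min\{\sqrt K,\log(1/\eta)\}\right).$$

For large $c_0$, this is at most $\epsilon/2$. By Lemma 3.1 again, $\ell(X|_S)$ is within $\epsilon/2$ of its mean with probability at least $1-\delta$. $\square$

The linear dependence on the order and the rank cannot be improved.

**Theorem 3.5.** *Let $K\ge2$ and $R_1=\cdots=R_K=R\ge2$. There is a tensor $X$ with entries $\pm1$ such that, for every $s$, with probability greater than $1/500$,*

$$\ell(X)-\ell(X|_S)\ge\tfrac1{40}\min\{1,\sqrt{KR/s}\}.$$

*In particular, for $\epsilon<1/40$ and $\delta\le1/500$, Algorithm 1 needs $s=\Omega(KR/\epsilon^2)$.*

## 4 Reading Fewer Entries

In this section, we estimate $\ell(X|_S)$ from a small part of $X|_S$. The *weight* of a multilinear polynomial $p(z)=\sum_{A\subseteq[K]}c_A\prod_{k\in A}z_k$ is $\omega=\sum_A|c_A|$.

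**Lemma 4.1.** *For $2^{-K}\le\epsilon\le1/3$, there is a multilinear polynomial $p$ of degree $d=O(\sqrt{K\log(1/\epsilon)})$ and weight $2^{O(d)}$ such that $|p(z)-\prod_kz_k|\le\epsilon$ on $\{0,1\}^K$.*

If $R=1$ or $\epsilon<2^{-K}$, we instead take $p=\prod_kz_k$, with $d=K$ and $\omega=1$. Below, $P_k(x,y)$ denotes the kernel of $P_k$, so that $(P_kf)(x)=\mathbf E_yP_k(x,y)f(y)$.

---

**Algorithm 2**

**Input:** Entry access to $X$, ranks $R_1,\ldots,R_K$, and $\epsilon\in(0,1/3]$.

1. Draw $S$ with $s$ as in Theorem 3.4 for $\delta=1/10$. Let $Z=X|_S$, without reading it.
2. Draw $\Theta(s\rho\log(K/\epsilon))$ groups of $\Theta(\omega^2R^d/\epsilon^2)$ independent triples $(A,x,y)$. Here, $A$ has probability $|c_A|/\omega$, $x\in[s]^K$ is uniform, and $y$ is obtained from $x$ by redrawing the coordinates in $A$. Read $Z(x)$ and $Z(y)$.
3. For each $P$ in an $\epsilon$-net of $\mathcal P$ on $[s]^K$, let $m_P$ be the median of the group means of
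$$\zeta_P=\omega\operatorname{sign}(c_A)\,Z(x)Z(y)\prod_{k\in A}P_k(x_k,y_k).$$
4. Output the mean of the observed values $Z(x)^2$, minus $\max_Pm_P$.

---

**Theorem 4.2.** *Algorithm 2, run with $\epsilon/5$ in place of $\epsilon$, estimates $\ell(X)$ to within $\epsilon L^2$ with probability at least $2/3$. It reads $(KR/\epsilon)^{O(1)}R^{O(\Lambda)}$ entries, chosen non-adaptively.*

*Proof.* Assume $L=1$. We show that the error with parameter $\epsilon$ is at most $5\epsilon$. The projections $P_1,\ldots,P_K$ commute, so $p(P_1,\ldots,P_K)$ is within $\epsilon$ of $P$ in operator norm. Hence

$$\mathbf E\,\zeta_P=\langle Z,p(P_1,\ldots,P_K)Z\rangle=\|PZ\|^2\pm\epsilon .$$

Given $A$, the pairs $(x_k,y_k)$ for $k\in A$ are independent, and $\mathbf E\,P_k(x_k,y_k)^2=\operatorname{tr}P_k\le R$. Thus $\mathbf E\,\zeta_P^2\le\omega^2R^d$.

By Chebyshev's inequality, each group mean is within $\epsilon$ of $\mathbf E\,\zeta_P$ with probability at least $3/4$. By Hoeffding's inequality and a union bound over the net, all the medians are this accurate with probability $9/10$. In that case, $\max_Pm_P=\Phi(Z)\pm3\epsilon$. Each of the two remaining errors, in estimating $\|Z\|^2$ and in replacing $X$ by $Z$, is at most $\epsilon$ with probability $9/10$.

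The number of entries read is $O(\omega^2R^d\epsilon^{-2}s\rho\log(K/\epsilon))$, and $\omega^2R^d=R^{O(\Lambda)}$ for either choice of $p$. $\square$

The exponent is optimal up to a constant factor.

**Theorem 4.3.** *There are absolute constants $K_0$ and $\epsilon_0>0$ with the following property. Let $K\ge K_0$, $\epsilon\le\epsilon_0$, and $R_1=\cdots=R_K=R\ge2$. Every randomized adaptive algorithm that estimates $\ell(X)$ to within $\epsilon$ with probability $2/3$, for all $X\in[-1,1]^{2R\times\cdots\times2R}$, reads $R^{\Omega(\Lambda)}$ entries in the worst case.*

For $R\ge2$ and $\epsilon\ge2^{-K}$, we have $KR/\epsilon=R^{O(\Lambda)}$. The two theorems then give the complexity $R^{\Theta(\sqrt{K\log(1/\epsilon)})}$.

## 5 Related Work

The closest work is [9], to which the problem and Algorithm 1 are due. For fixed order, polynomial sample sizes for the cut norm go back to Alon *et al.* [3]. For symmetric matrices with bounded entries, Bhattacharjee *et al.* [4] and Swartworth and Woodruff [17] estimate eigenvalues from a random principal submatrix, of side $\tilde O(\epsilon^{-2})$ in [17]. Menand *et al.* [14] obtain the optimal side under row-norm sampling. Linear sketches are known for matrix residual errors [11] and for tensor least squares [10], but computing them requires the whole input. We know of no earlier tight bounds in the order for the problem studied here.

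Our proofs borrow several ideas. The one-mode estimate in Lemma 3.1 is the covariance argument of Frieze *et al.* [8]. Lemma 3.3 draws on sequential truncation of modes [18], the charging of shrinkage to lost energy in Frequent Directions [12], ridge effective dimension [2], and smoothing by a strongly convex penalty [15]. Dyadic spectral scales also appear in [17].

Low-degree approximation of AND underlies approximate inclusion–exclusion [13], and its optimal degree is due to Buhrman *et al.* [7]. Bravyi *et al.* [6] applied it to commuting projections to estimate quantum mean values, and Algorithm 2 uses the same device. Theorem 4.3 uses a dual polynomial in the style of Špalek [16], read as a pair of locally indistinguishable distributions [5]. It also uses weakly correlated Gaussian variables, as does the Forrelation lower bound [1].

## 6 Discussion

One sample can serve a whole grid search. Replacing $\delta$ by $\delta/R^K$ in Theorem 3.4 covers all rank tuples in $[R]^K$, and $s$ remains polynomial.

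Some questions remain open. Theorems 3.4 and 3.5 differ by the factor $\min\{K,\log^2(1/\epsilon)\}$, and we have not determined the constant in the exponent of Section 4. Our bounds also concern access to the data. The running time of Algorithm 2 is independent of $N_1,\ldots,N_K$, but its search over the net is exponential in a polynomial of $KR/\epsilon$.

## References

[1] S. Aaronson and A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. *STOC*, 2015.

[2] A. El Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NIPS*, 2015.

[3] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.

[4] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray. Sublinear time eigenvalue approximation via random sampling. *Algorithmica*, 2024.

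[5] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[6] S. Bravyi, D. Gosset, and R. Movassagh. Classical algorithms for quantum mean values. arXiv:1909.11485.

[7] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

[8] A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*, 2004.

[9] K. Hayashi and Y. Yoshida. Fitting low-rank tensors in constant time. *NIPS*, 2017.

[10] M. Iwen, D. Needell, E. Rebrova, and A. Zare. Lower memory oblivious (tensor) subspace embeddings with fewer random bits. arXiv:1912.08294.

[11] Y. Li, H. Lin, and D. Woodruff. Optimal sketching for residual error estimation for matrix and vector norms. arXiv:2408.08494.

[12] E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.

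[13] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

[14] N. Menand, E. Waingarten, and D. Woodruff. Dimension-free $\ell_2^2$-sampling algorithms for eigenvalue estimation. arXiv:2612.02178.

[15] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

[16] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[17] W. Swartworth and D. Woodruff. Tight sampling bounds for eigenvalue approximation. *SODA*, 2025.

[18] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen. A new truncation strategy for the higher-order singular value decomposition. *SIAM J. Sci. Comput.*, 2012.

[19] R. de Wolf. A note on quantum algorithms and the minimal degree of $\epsilon$-error polynomials for symmetric functions. arXiv:0802.1816.

# Supplementary Material

## A Proof of Lemma 3.1

Let $\|Y\|_{\max}\le1$, and let $\hat Y$ be obtained by sampling mode $k$. Then $\hat Y^*\hat Y$ is the mean of $s$ independent copies of $Y_xY_x^*$, each of norm at most one. Hence $\Delta=\hat Y^*\hat Y-Y^*Y$ has mean zero and $\mathbf E\|\Delta\|\le s^{-1/2}$. The admissible projections do not depend on the sample, and they have norm at most $\sqrt{R_k}$. Thus (1) gives

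$$0\le\mathbf E\,\Phi(\hat Y)-\Phi(Y)\le\sqrt{R_k/s}.$$

We sum over $k$ and use $\sum_k\sqrt{R_k}\le\sqrt{K\rho}$ and $\mathbf E\|X|_S\|^2=\|X\|^2$.

By (1), $\ell(X|_S)$ is a minimum of averages of $s$ numbers in $[0,1]$, one for each slice in mode $k$. Changing one of the $Ks$ sampled indices therefore changes it by at most $1/s$. McDiarmid's inequality gives the tail bound. $\square$

## B Proof of Lemma 3.2

Telescoping gives $I=F^*F+\sum_k\partial_k^*\partial_k$. Let $t^2=\|T\|^2-\|FT\|^2=\sum_k\|\partial_kT\|^2$. The tensors $FT$ and $\partial_kT$ have Tucker rank at most $(R_1,\ldots,R_K)$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\Phi(Z)&=2\langle FZ,FT\rangle-\|FT\|^2+2\sum_k\langle\partial_kZ,\partial_kT\rangle-t^2\\&\le\Phi(FZ)+2t\sqrt{\kappa(F,Z)}-t^2 .\end{aligned}$$

Maximizing over $t$ proves the first claim. We also have $\Phi(FZ)\le\Phi(Z)$, because a candidate $T'$ for $FZ$ gives the candidate $F^*T'$ for $Z$, whose value is no smaller. Hence $t\le2\sqrt{\kappa(F,Z)}$. $\square$

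## C Proof of Lemma 3.3

We first need two facts about smoothed fitting.

**Lemma C.1.** *If $\mathcal G\succ0$ and $E$ is a random tensor with mean zero, then $\mathbf E\,\Phi_{\mathcal G}(Y+E)\le\Phi_{\mathcal G}(Y)+\mathbf E\,\mathcal G^{-1}[E]$.*

*Proof.* Let $U_0$ attain $\Phi_{\mathcal G}(Y)$. As $h$ is convex, the objective at $U$ is at most $\Phi_{\mathcal G}(Y)-\mathcal G[U-U_0]$. Adding $2\langle E,U\rangle$ and maximizing gives $\Phi_{\mathcal G}(Y+E)\le\Phi_{\mathcal G}(Y)+2\langle E,U_0\rangle+\mathcal G^{-1}[E]$. $\square$

**Lemma C.2.** *Suppose $\mathcal G\succeq0$ acts only on modes other than $k$. Let $\pi$ be a finitely supported distribution on $\mathcal T$ with mean $U$. There is an operator $M$ on those modes, with $0\preceq M\preceq I$ and $\operatorname{tr}M\le R_k$, such that every $Z$ satisfies*

$$2\langle Z,U\rangle-\mathbf E_\pi\|T\|^2-\mathcal G[U]\le\langle Z,ZM\rangle-\|U-ZM\|^2,\tag{2}$$

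$$h(ZM)+\mathcal G[ZM]\le\langle Z,ZM\rangle.\tag{3}$$

*Proof.* Let $\bar\Pi=\mathbf E_\pi\Pi_T$. Its range $\mathcal V$ contains the slices of $U$. Take all inverses on $\mathcal V$ and extend them by zero. Let $\mathcal G_{\mathcal V}$ be the compression of $\mathcal G$ to $\mathcal V$, and set $M=(\bar\Pi^{-1}+\mathcal G_{\mathcal V})^{-1}$. Then $0\preceq M\preceq\bar\Pi$, which gives the bounds on $M$.

Expanding $\mathbf E_\pi\|T-U\bar\Pi^{-1}\Pi_T\|^2\ge0$ gives $\mathbf E_\pi\|T\|^2\ge\langle U,U\bar\Pi^{-1}\rangle$. So the left side of (2) is at most

$$2\langle Z,U\rangle-\langle U,UM^{-1}\rangle=\langle Z,ZM\rangle-\langle U-ZM,(U-ZM)M^{-1}\rangle .$$

Since $M^{-1}\succeq I$ on $\mathcal V$, we obtain (2). The tensors $ZM\bar\Pi^{-1}\Pi_T$ lie in $\mathcal T$. They have mean $ZM$ and mean squared norm $\langle ZM,ZM\bar\Pi^{-1}\rangle$. Adding $\mathcal G[ZM]$ gives (3). $\square$

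**The construction** Let $\lambda_j=2^{-j}/\rho$ for $0\le j\le J$, and let $\lambda=\lambda_J$. Then

$$\eta\le\rho\lambda\le2\eta,\qquad\frac1{\lambda s}\le\eta,\qquad w_j\lambda_j=\lambda.\tag{4}$$

Start with $Y^0=X$ and $A_j^0=I$. At step $k=1,\ldots,K$, unfold along mode $k$ and abbreviate $Y=Y^{k-1}$ and $A_j=A_j^{k-1}$. The operators $A_j$ act on the modes before $k$. Let $\hat Y$ be the restriction of $Y$ to $S_k$, and put

$$C=Y^*Y,\qquad\hat C=\hat Y^*\hat Y,\qquad\Delta=\hat C-C,\qquad H=C+\hat C+\lambda I .$$

We define

$$B_k=2YH^{-1}\hat Y^*,\qquad Y^k=B_k\hat Y,\qquad b_{j,k}=YA_jY^*(YA_jY^*+\lambda_jI)^{-1}.$$

Let $A_j^k=b_{j,k}\otimes A_j$ for $j<J$, and $A_J^k=I$. Finally, set

$$d_{j,k}=\operatorname{tr}b_{j,k},\qquad e_k=\operatorname{tr}\left(\Delta(C+\lambda I)^{-1}\Delta\right),\qquad\tau_k=R_k\lambda+e_k .$$

Within a step, we drop $k$ from $b_{j,k}$ and $d_{j,k}$, and we write $\mathbf E_k$ for the expectation over $S_k$. Note that $b_j$ and $A_j^k$ depend only on $S_1,\ldots,S_{k-1}$. Since $t\mapsto t/(1+t)$ is operator monotone and $\lambda_j$ decreases, induction gives $0\preceq A_0^k\preceq\cdots\preceq A_J^k=I$.

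With $N=\hat C+\lambda I$, we have $HN^{-1}H-4C=(C-N)N^{-1}(C-N)\succeq0$. Hence

$$B_k^*B_k\preceq\hat YN^{-1}\hat Y^*\preceq I.\tag{5}$$

Thus $Y^k$ arises from $X$ by sampling the first $k$ modes and applying contractions to those modes. Fixing coordinates in any later modes therefore leaves a tensor of norm at most one. In particular, $\|Y_x\|\le1$ at every step.

Let $\delta_x$ be $N_k$ times the indicator of $x$. Let $E$ be the mean of $\delta_x\otimes Y_x$ over $x\in S_k$, minus $Y$. Then $\mathbf E_kE=0$ and $Y^*E=\Delta$. For any $b\succeq0$ on mode $k$ that does not depend on $S_k$,

$$\mathbf E_k\langle E,bE\rangle\le\frac1s\,\mathbf E_x\left[\langle\delta_x,b\delta_x\rangle\|Y_x\|^2\right]\le\frac{\operatorname{tr}b}s.\tag{6}$$

As $b_J=Y(C+\lambda I)^{-1}Y^*$, we have $e_k=\langle E,b_JE\rangle$, so $\mathbf E_ke_k\le d_J/s$.

The parts discarded at step $k$ are

$$D_{J,k}=(I-B_k^*B_k)^{1/2}\hat Y,\qquad D_{j,k}=(I-b_j)^{1/2}Y^kA_j^{1/2}\quad(j<J).$$

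**Lemma C.3.** *At step $k$, for every $j\le J$, we have*

$$\|Y^k-Y\|_{[k]}^2\le2\tau_k,\qquad\|Y^k-Y\|^2\le2e_k+2\lambda d_J,\qquad\|D_{j,k}\|_{[k]}^2\le2R_k\lambda_j+8\tau_k .$$

*Proof.* Write $Y^k=YW$, where $W=2H^{-1}\hat C=I+H^{-1}(\Delta-\lambda I)$. Let

$$Q=(W-I)^*H(W-I)=(\Delta-\lambda I)H^{-1}(\Delta-\lambda I)\preceq2\Delta(C+\lambda I)^{-1}\Delta+2\lambda I .$$

The $R_k$ largest eigenvalues of $Q$ sum to at most $2\tau_k$. Since $C\preceq H$, we have $(Y^k-Y)^*(Y^k-Y)\preceq Q$, which proves the first bound. The second follows from $\|YH^{-1}\Delta\|^2\le e_k$ and $\lambda^2\|YH^{-1}\|^2\le\lambda\operatorname{tr}(CH^{-1})\le\lambda d_J$.

For the third bound with $j=J$, we use $C=H-\hat C-\lambda I$ and $W^*HW=\hat CW+W^*\hat C$ to get

$$D_{J,k}^*D_{J,k}=\hat C-W^*CW=(W-I)^*\hat C(W-I)+\lambda W^*W\preceq3Q+2\lambda I .$$

Hence $\|D_{J,k}\|_{[k]}^2\le8\tau_k$. For $j<J$, the operator $D'=(I-b_j)^{1/2}YA_j^{1/2}$ satisfies

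$$D'D'^*=\lambda_jb_j\preceq\lambda_jI.\tag{7}$$

The difference $D_{j,k}-D'$ is $Y^k-Y$ multiplied by contractions. Thus $\|D_{j,k}\|_{[k]}^2\le2R_k\lambda_j+4\tau_k$. $\square$

The next lemma is where we avoid losing a factor $K$: all the modes draw on the same unit of energy.

**Lemma C.4.** *For every $j\le J$, we have*

$$\sum_k\mathbf E\|D_{j,k}\|^2\le1,\qquad\sum_k\mathbf E\,d_{j,k}\le\frac{12}{\lambda_j},\qquad\sum_k\mathbf E\,\tau_k\le4\eta .$$

*Proof.* For every $j\le J$, the definitions and (5) give $A_j^k[Y^k]+\|D_{j,k}\|^2\le\|\hat YA_j^{1/2}\|^2$. The right side has conditional mean $A_j^{k-1}[Y^{k-1}]$. Telescoping proves the first bound.

By (5), $\|D_{J,k}\|^2\ge\lambda\operatorname{tr}(\hat CN^{-1})$. Let $y$ be the first sampled slice, $N'=N-yy^*/s$, and $a=\langle y,N'^{-1}y\rangle$. Then $a\le1/\lambda\le s$. By symmetry and the Sherman–Morrison formula,

$$\mathbf E_k\operatorname{tr}(\hat CN^{-1})=\mathbf E_k\frac a{1+a/s}\ge\frac12\operatorname{tr}\left(C\,\mathbf E_k[N'^{-1}]\right)\ge\frac{d_J}2 .$$

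Here, we used the independence of $y$ and $N'$, the operator convexity of the inverse, and $\mathbf E_kN'\preceq C+\lambda I$. Thus $\sum_k\mathbf E\,d_{J,k}\le2/\lambda$. By (4) and (6), $\sum_k\mathbf E\,e_k\le2\eta$, and the third bound follows.

For $j<J$, taking traces in (7) gives $\lambda_jd_{j,k}\le2\|D_{j,k}\|^2+2\|Y^k-Y^{k-1}\|^2$. By Lemma C.3, the expected sum over $k$ is at most $2+4(2\eta+2)\le12$. $\square$

Now let $\mathcal G_k=w_0I+\sum_{j<J}w_j(I-A_j^k)$. With $A_{-1}^k=0$, this equals $\sum_{j=0}^Jw_j(A_j^k-A_{j-1}^k)$. The differences are positive semidefinite and sum to $I$. Hence $0\prec\mathcal G_k\preceq I$. Moreover, the Cauchy–Schwarz inequality gives $\langle V,U\rangle^2\le\mathcal G_k[U]\sum_jw_j^{-1}(A_j^k-A_{j-1}^k)[V]$ for all $U$ and $V$. Taking $U=\mathcal G_k^{-1}V$, we obtain

$$\mathcal G_k^{-1}[V]\le\sum_{j=0}^Jw_j^{-1}A_j^k[V].\tag{8}$$

**Lemma C.5.** *At step $k$, we have*

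$$\mathbf E_k\,\Phi_{\mathcal G_k}(Y^k)\le\Phi_{\mathcal G_{k-1}}(Y)+3\,\mathbf E_k\tau_k+\frac1s\sum_{j=0}^J\frac{d_j}{w_j}.$$

*Proof.* Let $\mathcal N=\mathcal G_k-\mathcal G_{k-1}$, so that $0\preceq\mathcal N\preceq I$, and let $\mathcal G'=\mathcal G_{k-1}+\mathcal N/3$. Fix $S_k$ and a finitely supported distribution $\pi$ on $\mathcal T$ with mean $U$. We bound its value

$$v=2\langle Y^k,U\rangle-\mathbf E_\pi\|T\|^2-\mathcal G_k[U].$$

Take $M$ from Lemma C.2 for $\mathcal G_{k-1}$. By (2) and $(Y^k)^*Y^k\preceq\hat C$,

$$v\le\operatorname{tr}(\hat CM)-\|U-Y^kM\|^2-\mathcal N[U].$$

We also have $\frac13\mathcal N[YM]\le\mathcal N[U]+\|U-Y^kM\|^2+\|(Y^k-Y)M\|^2$. The last term is at most $2\tau_k$ by Lemma C.3. Since $\hat C=C+Y^*E$, it follows that

$$v\le\langle Y,YM\rangle+\langle E,YM\rangle-\tfrac13\mathcal N[YM]+2\tau_k .$$

Next, $Y^*(I-b_J)=\lambda(C+\lambda I)^{-1}Y^*$ and $\|M\|^2\le R_k$. Therefore,

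$$\langle(I-b_J)E,YM\rangle=\lambda\operatorname{tr}\left(M(C+\lambda I)^{-1}\Delta\right)\le\sqrt{R_k\lambda e_k}\le\tau_k .$$

Using (3) with $Z=Y$, we conclude that

$$v\le2\langle Y+\tfrac12b_JE,YM\rangle-h(YM)-\mathcal G'[YM]+3\tau_k\le\Phi_{\mathcal G'}(Y+\tfrac12b_JE)+3\tau_k .$$

The right side does not depend on $\pi$, so it bounds $\Phi_{\mathcal G_k}(Y^k)$.

Neither $\mathcal G'$ nor $b_J$ depends on $S_k$. Also, $\mathcal G'\succeq\mathcal G_{k-1}$ and $\mathcal G'\succeq\mathcal G_k/3$. Lemma C.1 therefore gives

$$\mathbf E_k\,\Phi_{\mathcal G'}(Y+\tfrac12b_JE)\le\Phi_{\mathcal G_{k-1}}(Y)+\tfrac34\,\mathbf E_k\,\mathcal G_k^{-1}[b_JE].$$

By (6), $\mathbf E_kA_j^k[b_JE]$ is at most $\operatorname{tr}(b_Jb_jb_J)/s\le d_j/s$ for $j<J$, and at most $\operatorname{tr}(b_J^2)/s\le d_J/s$ for $j=J$. Now (8) completes the proof. $\square$

*Proof of Lemma 3.3.* Take $B=\bigotimes_kB_k$ and $F_j=\bigotimes_kb_{j,k}^{1/2}$. Then $B(X|_S)=Y^K$ and $\mathcal G=\mathcal G_K$. Summing Lemma C.5 over $k$, and using Lemma C.4 and (4), we get

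$$\mathbf E\,\Phi_{\mathcal G}(Y^K)\le\Phi(X)+12\eta+\sum_{j=0}^J\frac{12}{w_j\lambda_js}\le\Phi(X)+12(J+2)\eta .$$

This is item 3.

For the other items, we must control the discarded parts after the later modes are sampled. Let $\hat D_{j,k}$ be the restriction of $D_{j,k}$ to $S_{k+1},\ldots,S_K$. The part of $X|_S$ that $B$ discards at mode $k$ is $\hat D_{J,k}$. The part of $Y^K$ that $F_j$ discards at mode $k$ is $(B_{k+1}\otimes\cdots\otimes B_K)\hat D_{j,k}$. It thus suffices to show that $\sum_k\mathbf E\|\hat D_{j,k}\|_{[k]}^2=O(2^{-j})$ for all $j\le J$.

Let $k<K$, and condition on $S_1,\ldots,S_k$, which fixes $D=D_{j,k}$. Let $D_z$ be its subtensor at coordinates $z$ in the modes after $k$. Only contractions on the first $k$ modes have been applied, so $\|D_z\|\le1$, and hence $\|D_zD_z^*\|\le\|D_z\|$.

The operator $\hat D\hat D^*$ is the mean of $D_zD_z^*$ over the grid $S_{k+1}\times\cdots\times S_K$. This grid splits into cyclic diagonals, each consisting of $s$ independent uniform points. The variance bound on each diagonal and the triangle inequality give $\mathbf E\|\hat D\hat D^*-DD^*\|\le\|D\|/\sqrt s$. Consequently,

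$$\mathbf E\|\hat D\|_{[k]}^2\le\|D\|_{[k]}^2+\sqrt{R_k/s}\,\|D\| .$$

This holds trivially for $k=K$. By Lemmas C.3 and C.4 and the Cauchy–Schwarz inequality,

$$\sum_k\mathbf E\|\hat D_{j,k}\|_{[k]}^2\le2\rho\lambda_j+32\eta+\eta\le35\cdot2^{-j}.\qquad\square$$

## D Proof of Theorem 3.5

Let $t=\lfloor K/2\rfloor$ and $p=1/(2t)$. Choose $2R-1$ rows of a Hadamard matrix, and form a matrix $M$ by repeating them as follows. One row has frequency $1-p$, and the remaining $2(R-1)$ *rare* rows share frequency $p$ equally. The nonzero eigenvalues of $M^*M$ are these frequencies, so $\Phi(M)=1-p/2$.

After the rows are sampled, $\Phi$ is the sum of the $R$ largest empirical frequencies. Pair up the rare rows, and select the common row and the more frequent row of each pair. This shows that the expected increase of $\Phi$ is at least $\frac{R-1}{2s}\mathbf E|W|$, where $W$ is the difference of the counts in one pair.

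The variable $W$ is a sum of independent symmetric variables in $\{0,\pm1\}$. It has $\mathbf EW^2=v:=sp/(R-1)$ and $\mathbf EW^4\le v+3v^2$. Hölder's inequality gives $\mathbf E|W|\ge v/\sqrt{1+3v}$. The expected increase is therefore at least $\frac p4\min\{1,v^{-1/2}\}$. By Lemma 3.1, this remains true after the columns are sampled.

Let $X=M^{\otimes t}$, extended constantly along one more mode if $K$ is odd. Both $\Phi(X)$ and $\Phi(X|_S)$ factor over the $t$ copies, which are sampled independently. Since $(1-p/2)^{t-1}\ge3/4$ and $1/v\ge KR/(3s)$,

$$\ell(X)-\mathbf E\,\ell(X|_S)\ge t\cdot\frac34\cdot\frac p4\min\{1,v^{-1/2}\}\ge\frac1{20}\min\{1,\sqrt{KR/s}\}.$$

If $s<KR$, the error is at most one and has mean at least $1/20$. It is then at least $1/40$ with probability at least $1/40$. If $s\ge KR$, the tail bound of Lemma 3.1 shows that the error is at least $\frac1{40}\sqrt{KR/s}$ with probability at least $1-e^{-R/800}>1/500$. $\square$

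## E Proof of Lemma 4.1

We use the following result of Buhrman *et al.* [7] (see also [19, Theorem 1]). For $2^{-K}\le\epsilon\le1/3$, there is a univariate polynomial $q$ of degree $d=O(\sqrt{K\log(1/\epsilon)})$, with $1\le d\le K$, such that $|q(\sum_kz_k)-\prod_kz_k|\le\epsilon$ on $\{0,1\}^K$.

It remains to bound the weight. Let $a=\lfloor K/d\rfloor\ge K/(2d)$. Write $q$ by Lagrange interpolation at $0,a,\ldots,da$, where $|q|\le2$. Each factor $\sum_kz_k-ja$ has weight at most $2K$. Weight is submultiplicative, and it does not increase when $z_k^2$ is replaced by $z_k$. Hence

$$\omega\le2\sum_{i=0}^d\frac{(2K/a)^d}{i!\,(d-i)!}\le\frac{2(8d)^d}{d!}\le2(8e)^d.\qquad\square$$

## F Proof of Theorem 4.3

Let $m=\lfloor\frac1{20}\min\{K,\log(1/\epsilon)\}\rfloor$ and $\gamma=26^{-m}$. By choosing $K_0$ and $\epsilon_0$, we may assume that $m$ exceeds any given constant.

**Lemma F.1.** *There are $d=\Omega(\sqrt{Km})$ and distributions $\nu_0,\nu_1$ on subsets $V\subseteq[K]$ such that $\nu_0(V\cap A=\emptyset)=\nu_1(V\cap A=\emptyset)$ whenever $|A|<d$, and*

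$$\mathbf E_{\nu_1}2^{-|V|}-\mathbf E_{\nu_0}2^{-|V|}\ge\gamma .$$

*Proof.* Let $n=\lfloor K/m\rfloor\ge20$, and let $r$ be the largest integer with $5(1+r^2)\le n$. Put $t_i=5(1+i^2)$ for $0\le i\le r$. Every polynomial $q$ of degree at most $r$ satisfies $q(0)=\sum_ic_iq(t_i)$, where $c_i=\prod_{j\ne i}\frac{1+j^2}{j^2-i^2}$. The product $\prod_{j\ne i}|j^2-i^2|$ equals $r!^2$ for $i=0$, and equals $(r-i)!\,(r+i)!/2\ge r!^2/2$ otherwise. Thus

$$\sum_i|c_i|\le\prod_{j\ge1}\left(1+\frac1{j^2}\right)\cdot\left(1+\sum_{i\ge1}\frac2{1+i^2}\right)=\cosh\pi<12 .$$

Let $u_t$ be the uniform distribution on $t$-subsets of $[n]$, and let $\psi=u_0-\sum_ic_iu_{t_i}$. The probability $u_t(V\cap A=\emptyset)$ is a polynomial of degree $|A|$ in $t$. Hence $\psi(V\cap A=\emptyset)=0$ for $|A|\le r$. Moreover, $\|\psi\|_1\le13$ and $\sum_V\psi(V)2^{-|V|}\ge1-12/32>1/2$.

Let $\Psi$ be the product of $m$ copies of $\psi$ on disjoint blocks of $[K]$, and let $d=m(r+1)$. If $|A|<d$, then $A$ meets some block in at most $r$ elements, so $\Psi(V\cap A=\emptyset)=0$. In particular, $\Psi$ has total mass zero. Its normalized positive and negative parts $\nu_1$ and $\nu_0$ have a gap of at least $2^{-m}/13^m=\gamma$. $\square$

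**The hard tensors** Take two orthonormal bases of $\mathbb R^R$: the standard basis and the columns of the Hartley matrix $R^{-1/2}(\cos+\sin)(2\pi ij/R)$. Let $\Gamma$ be the Gram matrix of these $2R$ vectors. It has unit diagonal and equals $2\Pi$ for a projection $\Pi$ of rank $R$. Its off-diagonal entries have absolute value at most $1/\sqrt2$ for $R=2$ and $\sqrt{2/R}$ for $R\ge3$. In all cases, they are at most $R^{-1/6}$.

For $a\in\{0,1\}$, let $g$ be a centered Gaussian tensor indexed by $[2R]^K$, whose entries have covariance matrix

$$\Sigma_a=I+\mathbf E_{V\sim\nu_a}\left[\bigotimes_{k\in V}I\otimes\bigotimes_{k\notin V}\Gamma\right].$$

The diagonal entries equal $2$. If $x\ne y$ differ exactly on $A$, the $(x,y)$ entry is $\nu_a(V\cap A=\emptyset)\prod_{k\in A}\Gamma_{x_ky_k}$. By Lemma F.1,

$$\|\Sigma_1-\Sigma_0\|_{\max}\le\theta:=R^{-d/6},\qquad I\preceq\Sigma_a\preceq(1+2^K)I.\tag{9}$$

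The input $X$ is $g/m$ with its entries clipped to $[-1,1]$.

**The residual errors differ** For $P\in\mathcal P$, we have $\operatorname{tr}P_k\le R$ and $\operatorname{tr}(P_k\Gamma)\le2R$. Hence

$$\mathbf E\|Pg\|^2=(2R)^{-K}\operatorname{tr}(P\Sigma_a)\le\phi_a:=2^{-K}+\mathbf E_{\nu_a}2^{-|V|},$$

with equality for $P=\Pi^{\otimes K}$. Also, $\mathbf E\|g\|^2=2$.

By (9), $\|Pg\|$ and $\|g\|$ are $\sigma$-Lipschitz functions of a standard Gaussian vector, with $\sigma^2=2R^{-K}$. By Gaussian concentration, each is within $\sigma(1+t)$ of its root mean square with probability at least $1-2e^{-t^2/2}$. Take a union bound over an $R^{-K}$-net of $\mathcal P$ containing $\Pi^{\otimes K}$, which has size $\exp(O(K^2R^2\log R))$. With probability $0.99$,

$$\ell(g)=2-\phi_a\pm O(KR^{2-K/2}).$$

Since $m\le K/20$ and $K$ is large, the error term is at most $\gamma/8$.

The Gaussian tail bound gives $\mathbf E\|mX-g\|^2\le8e^{-m^2/4}=o(\gamma^2)$. The function $\sqrt\ell$ is the distance to $\mathcal T$, so it is $1$-Lipschitz. By Markov's inequality, with probability $0.98$,

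$$m^2\ell(X)=2-\phi_a\pm\gamma/4 .$$

We have $\phi_1-\phi_0\ge\gamma$ and $\epsilon\le e^{-20m}<\gamma/(4m^2)$. Thus a valid algorithm identifies $a$ with probability at least $2/3-0.02$ in either case. Its two transcript distributions must have total variation distance at least $1/4$.

**Few entries do not reveal the difference** Give the algorithm the entries of $g$, from which it can compute those of $X$. Fix its random bits, and assume that it reads exactly $q$ distinct entries. A sequence of answers $u\in\mathbb R^q$ determines the sequence $Q(u)$ of positions read. By the chain rule, the density of the answers at $u$ is the centered Gaussian density with covariance $\Sigma_a|_{Q(u)}$, evaluated at $u$.

By (9), these two principal submatrices are at least $I$, and they differ by at most $q\theta$ in operator norm. Their inverses therefore differ by at most $q\theta$ in operator norm, and their log-determinants by at most $q^2\theta$. The log-likelihood ratio has absolute value at most

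$$\tfrac12q^2\theta\left(1+\max_iu_i^2\right).$$

With probability $0.99$ in either case, all entries of $g$ have square $O(K\log R)$. The total variation distance is thus at most $0.01+O(q^2\theta K\log R)$, and the same holds after averaging over the random bits. It follows that

$$q^2=\Omega\left(\frac{R^{d/6}}{K\log R}\right).$$

Since $d=\Omega(\sqrt{Km})=\Omega(\Lambda)$ and $K$ is large, we conclude that $q=R^{\Omega(\Lambda)}$. $\square$
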